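# Matching Every Unbiased Gradient Compressor Without Computing the Full Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient compressor usually reads a whole gradient in order to send a short message about it. Liu and Mozafari (2022) proposed computing only the coordinates that are sent, at the price of choosing them before the gradient is known. We show that this price can be made polylogarithmic, against every unbiased compressor and at every gradient.

Let $C$ be any unbiased compressor on $\mathbb R^D$ that sends $b\ge1$ bits on average. From $s$ uniformly random coordinates of $g$, in expectation, we construct an exactly unbiased estimate with variance
$$O\big(\log(eD/s)\cdot b\cdot D\,\mathbb E\|C(g)\|_\infty^2\,/\,s\big).$$
The logarithm is optimal. After a fast random rotation, the Euclidean second moment of $C$ replaces the sup-norm term, up to two more logarithms. For a linear layer of width $n$ and batch size $B$, a worker can therefore match any $b$-bit unbiased compressor with $\widetilde O(B(n+b))$ operations on its activations and errors. The worker's program does not depend on the compressor. The decoder is necessarily nonlinear, and we give tractable decoders that match all sparse and all low-rank compressors.

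## 1. Introduction

Large models are commonly trained by running stochastic gradient descent (SGD) on many machines at once. At iteration $t$, each of $M$ workers evaluates a gradient $g_t^m\in\mathbb R^D$ of the loss $f$ on a batch of $B$ examples. The parameters then move against the average of these gradients. Every iteration thus pays twice, once to form the gradients and once to exchange them. The first cost grows with the batch size, while the second does not.

**Existing Approaches.** Compression lowers the second cost by replacing $g$ with a random vector $C(g)$ that has mean $g$ and a short description. Examples are TernGrad (Wen et al., 2017), QSGD (Alistarh et al., 2017), GSpar (Wangni et al., 2018) and ATOMO (Wang et al., 2018). Their convergence bounds depend on the second moment $\mathbb E\|C(g)\|^2$. They keep it small by inspecting $g$, for instance to locate its large entries or leading singular vectors. The first cost is therefore paid in full.

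Liu and Mozafari (2022) argued that much of this work is wasted. Their method, JointSpar, draws a mask from a probability vector $p$ before backpropagation and computes only the selected parts of the gradient. The ideal vector, $p_d\propto|g_d|$, depends on the gradient that is being skipped. They therefore use a bandit algorithm to compete with the best *fixed* $p$ in hindsight.

This benchmark can be much weaker. If the gradient cycles through the standard basis vectors, one well-chosen coordinate describes it exactly. Yet every fixed $p$ with budget $s$ has average second moment at least $D/s$. It is thus unclear whether a worker that never sees its gradient can do as well as one that sees all of it.

*Table 1.* Costs for a layer whose gradient $G$ has $D=n_1n_2$ entries, with $n=n_1+n_2$. Here $s$ is the expected number of values sent, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm and $\|\cdot\|_*$ is the nuclear norm. Work is counted once activations and errors are available.

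| Method | Work per worker | Second moment |
|---|---|---|
| GSpar, QSGD, TernGrad | forms $G$ | at least $\lVert G\rVert_1^2/s$ |
| Spectral ATOMO | forms $G$ and its SVD | at least $n\lVert G\rVert_*^2/s$ |
| Any unbiased $b$-bit compressor | unrestricted | $V_2$ |
| JointSpar on coordinates | $O(Bs)$ | $\sum_d G_d^2/p_d$ |
| BlindSpar (this paper) | $O(B(n\log n+s))$ | $\lVert G\rVert^2+\widetilde O\big(\min\{\lVert G\rVert_1^2,\ n\lVert G\rVert_*^2,\ bV_2\}/s\big)$ |

**Our Approach.** We leave the mask uniform and place all the adaptivity in the decoder. The construction has four steps.

1. We turn the codebook of a compressor into a convex potential that is smooth along each coordinate. Its conjugate is small at every vector that the compressor handles well.
2. The decoder runs coordinate descent on this potential. Each step uses one coordinate of $g$, and the squared errors of all the iterates have a bounded sum.
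3. Stopping at a random time turns that sum into the variance of an exactly unbiased estimate.
4. A random rotation removes the dependence on the sup norm. For a linear layer it can be applied before the gradient is formed.

Our contributions are as follows.

- We prove that uniform coordinate sampling matches every unbiased compressor at every gradient, in terms of its sup-norm second moment (Theorem 3). The loss is $O(\log(eD/s))$, which is optimal (Theorem 7).
- We give a method, BlindSpar, that matches the ordinary second moment of every unbiased compressor up to $O(\log^3D)$. Its work per example is nearly linear in the layer width and the message length (Theorem 4).
- We give tractable decoders for sparse and low-rank compressors (Theorem 5), and a nonconvex convergence rate (Theorem 6). In particular, the per-iteration optimum that JointSpar sets aside is attainable up to $O(\log^2D)$.
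- We show that every linear decoder can be worse by a factor $\Omega(D/\log^2D)$, whatever linear measurements it uses (Proposition 2).

## 2. Related Work

**Computation Efficiency.** Namkoong et al. (2017) and Liu and Mozafari (2022) learn sampling probabilities from bandit feedback. Bakong et al. (2026) and Li et al. (2026) find minimum-variance unbiased low-rank sketches for a given second-moment matrix. Konečný et al. (2016) combine subsampling with random rotations. Before any quantization, all these estimates are linear in the gradient once their design is fixed, so Proposition 2(b) applies to them. Pagh (2013) and Woodruff and Zhang (2018) recover or sample entries of a matrix product without forming it. Their methods target sparsity in the standard basis.

**Communication Efficiency.** Acharya et al. (2021) show that a constraint on bits and a constraint on sampled coordinates both cost a factor $\sqrt D$ for worst-case gradients in a Euclidean ball. Our comparison holds at each gradient, including those for which compression costs almost nothing. Ivkin et al. (2019) decode gradient sketches nonlinearly to find heavy coordinates.

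The closest general result we know is compression-based compressed sensing (Jalali and Maleki, 2016), which turns a lossy code into a recovery algorithm. It uses dense random measurements and returns a biased estimate. To our knowledge, no earlier result matches arbitrary compressors by an unbiased estimate built from sampled coordinates.

**Techniques.** Several of our ingredients are known.

- The decoder's iteration is mirror descent for noiseless regression (Kivinen and Warmuth, 1997), or a generalized Kaczmarz method (Schöpfer and Lorenz, 2019).
- Feldman and Xiao (2014) showed that short one-way protocols imply mistake bounds for Boolean classes.
- Our three potentials adapt NormalHedge (Chaudhuri et al., 2009), the $p$-norm algorithm (Gentile, 2003) and the log-determinant regularizer (Christiano, 2014).
- Random truncation follows McLeish (2011) and Rhee and Glynn (2015). Zukerman et al. (2025) apply multilevel debiasing to compressors that read the full gradient.
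- The rotation comes from Ailon and Chazelle (2009), in the Kronecker form studied by Jin et al. (2021).

*Table 2.* Notation.

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $D\ge2$ | dimension | $s\in[1,D]$ | expected coordinate budget |
| $M,B,T$ | workers, batch size, iterations | $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\Lambda$ | $\ln(eD/s)$ | $\kappa$ | $4\ln(2D)$ |
| $e_i$ | standard basis vector | $\Phi^*(g)$ | $\sup_\theta\{\langle\theta,g\rangle-\Phi(\theta)\}$ |

## 3. Joint Sparsification with a Nonlinear Decoder

We first define the two kinds of schemes being compared. All maps are assumed measurable.

**Definition 1.** A *compressor* has a shared random seed $\omega$, independent of its input. Each seed determines a prefix-free set $W_\omega$ of binary strings and a *codebook* $c_\omega:W_\omega\to\mathbb R^D$. A randomized encoder sees $(g,\omega)$ and chooses $w\in W_\omega$. The output is $C(g)=c_\omega(w)$. We write
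$$b(g)=1+\mathbb E|w|,\qquad V_2(g)=\mathbb E\|C(g)\|^2,\qquad V_\infty(g)=D\,\mathbb E\|C(g)\|_\infty^2,$$
and consider only inputs at which these are finite. The compressor is *unbiased at $g$* if $\mathbb EC(g)=g$.

The encoder may use unlimited computation. We always have $V_2\le V_\infty$, with equality when all entries of $C(g)$ have the same magnitude.

**Definition 2.** A *sampler with budget $s$* draws a set $I\subseteq\{1,\dots,D\}$ independently of $g$, with $\mathbb E|I|\le s$. Its output $\hat g$ is a function of its own randomness and $(g_i)_{i\in I}$.

One iteration of JointSpar is a sampler when its cost is counted in coordinates. Our samplers all use the same mask. They differ only in a function held by the decoder.

**Definition 3.** A *potential* is a differentiable convex function $\Phi:\mathbb R^D\to[0,\infty)$ such that $\Phi(c\theta)=c^2\Phi(\theta)$ for $c\ge0$, and
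$$\Phi(\theta+\delta e_i)\le\Phi(\theta)+\delta\,\partial_i\Phi(\theta)+\delta^2/2\qquad\text{for all }\theta,\delta,i.\tag{1}$$

**Algorithm 1** Unbiased estimation with potential $\Phi$ and budget $s$

1. Set $\lambda=s/(2\Lambda)$. From a shared seed, draw $N\in\{0,\dots,D\}$ with $\mathbb P(N\ge k)=\lambda/(\lambda+k)$ for $0\le k\le D$. Independently, draw i.i.d. uniform indices $i_1,\dots,i_D$.
2. **Worker:** if $N<D$, compute and send $g_{i_1},\dots,g_{i_N}$. If $N=D$, compute and send all of $g$.
3. **Decoder:** set $\theta_0=h_0=0$. For $k=1,\dots,N$, set
$$\theta_k=\theta_{k-1}+(g-h_{k-1})_{i_k}\,e_{i_k},\qquad h_k=\begin{cases}\nabla\Phi(\theta_k),&k<D,\\ g,&k=D.\end{cases}$$
4. **Return** $\hat g=\sum_{k=1}^N(1+k/\lambda)(h_k-h_{k-1})$.

For now, suppose that some potential has been supplied. Proofs not given in the text are in the appendices.

**Theorem 1.** *For every potential, Algorithm 1 is a sampler with budget $s$. For every $g\in\mathbb R^D$, it satisfies $\mathbb E\hat g=g$ and*
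$$\mathbb E\|\hat g-g\|^2\le\frac{4\Lambda D}{s}\,\Phi^*(g).\tag{2}$$

The choice $\Phi=\frac12\|\cdot\|^2$ recovers the variance of ordinary uniform sampling, up to the logarithm. To do better, we need a potential whose conjugate is much smaller at compressible gradients.

### 3.1. From Compressors to Potentials

A codebook defines a distribution $\rho$ on $[-1,1]^D$. Draw $\omega$, select each $w\in W_\omega$ with probability $2^{-|w|}$, and output
$$a_\omega(w)=c_\omega(w)/\|c_\omega(w)\|_\infty,$$
with $0/0=0$. By Kraft's inequality these probabilities sum to at most one. We put any remaining mass on the zero vector. Define
$$\Phi_C(\theta)=\frac1{18}\,\inf_{\tau>0}\ \tau\,\mathbb E_{a\sim\rho}\exp\!\big(\langle\theta,a\rangle^2/\tau\big).\tag{3}$$
This is a squared sub-Gaussian norm of $\langle\theta,a\rangle$. The minimization over $\tau$ makes its smoothness independent of the size of the codebook.

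**Theorem 2.** *For every compressor, $\Phi_C$ is a potential. For every $g$,*
$$\Phi_C^*\big(\mathbb EC(g)\big)\le\frac{9}{2D}\,b(g)V_\infty(g).$$

Substituting this bound into (2) gives our main result.

**Theorem 3.** *For every compressor $C$ and every $s\in[1,D]$, Algorithm 1 with potential $\Phi_C$ is a sampler with budget $s$ that is unbiased on all of $\mathbb R^D$. At every $g$ where $C$ is unbiased,*
$$\mathbb E\|\hat g-g\|^2\le18\,\ln\!\Big(\frac{eD}{s}\Big)\,\frac{b(g)\,V_\infty(g)}{s}.\tag{4}$$

Neither the worker nor the decoder needs to know $b(g)$, $V_\infty(g)$ or the scale of $g$. The compressor need not be selected in advance either.

**Corollary 1.** *Given compressors $C_1,C_2,\dots$, one decoder satisfies (4) with $b(g)V_\infty(g)$ replaced by*
$$\inf_k\ \big(b_k(g)+2\log_2k+1\big)\,V_{\infty,k}(g),$$
*where $k$ ranges over the compressors that are unbiased at $g$.*

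*Proof.* Merge the codebooks, prefixing the messages of $C_k$ with the Elias gamma code of $k$. This prefix has length at most $2\log_2k+1$. The potential (3) depends on the codebook but not on the encoder. So (4) holds for each encoder that always uses one $C_k$. ∎

The best compressor may thus change at every iteration, with no exploration and no regret term.

### 3.2. Large Batch Variant for Linear Layers

The quantity $V_\infty$ is large for compressors with spiky outputs, such as GSpar. A rotation removes this problem, and linear layers make the rotation cheap.

The batch gradient of an $n_1\times n_2$ weight matrix is $G=AX^\top$. The columns of $A\in\mathbb R^{n_1\times B}$ are backpropagated errors, and those of $X\in\mathbb R^{n_2\times B}$ are layer inputs. Pad $n_1$ and $n_2$ to powers of two, and set $D=n_1n_2$ and $n=n_1+n_2$.

Let $U_j=H_j\Sigma_j$, where $H_j$ is the orthogonal Walsh–Hadamard matrix of order $n_j$. The matrices $\Sigma_1,\Sigma_2$ are diagonal with independent random signs. The map
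$$R(G)=U_1GU_2^\top=(U_1A)(U_2X)^\top$$
is orthogonal. Once $U_1A$ and $U_2X$ are known, an entry of $R(G)$ costs one inner product of length $B$, just as an entry of $G$ does.

**Algorithm 2** BlindSpar (iteration $t$)

1. Each worker $m$ draws a fresh, independent seed, which it shares with the server. The seed fixes $R$, $N$ and the indices.
2. The worker forms $U_1A$ and $U_2X$ by fast transforms.
3. It computes and sends the entries of $R(G_t^m)$ requested by Algorithm 1.
4. The server runs the decoder of Algorithm 1 and applies $R^{-1}$, obtaining $\hat G_t^m$.
5. The parameters are updated by $x_{t+1}=x_t-\frac\alpha M\sum_m\hat G_t^m$.

With several layers, we run the procedure on each one separately and the variances add.

**Theorem 4.** *Given $A$ and $X$, a BlindSpar worker uses $O(B(n\log n+s))$ operations and sends at most $s$ numbers, both in expectation. For every compressor $C$ there is a decoder that is unbiased for all $G$ and satisfies*
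$$\mathbb E\|\hat G-G\|^2\le18\,\kappa^2\Lambda\,\frac{b(G)\,V_2(G)}{s}\tag{5}$$
*wherever $C$ is unbiased. Corollary 1 extends to (5) in the same way.*

Hence a budget $s=O(b\log^3D)$ gives $\mathbb E\|\hat G\|^2\le2\,\mathbb E\|C(G)\|^2$. If this budget exceeds $D$, the worker simply sends $G$. The case $n_2=1$ covers arbitrary gradient vectors, where each rotated coordinate is a directional derivative.

Evaluating (3) requires an average over the codebook, which may take exponential time. The standard compressors allow a shortcut. By Jensen's inequality and Cauchy–Schwarz, an unbiased compressor with $k$ nonzero entries on average obeys $kV_2(G)\ge\|G\|_1^2$. Similarly, one with average rank $k$ obeys $kV_2(G)\ge\|G\|_*^2$. It is therefore enough to match these two norms.

**Theorem 5.** *There are explicit potentials $\Phi_{\rm sp}$ and $\Phi_{\rm lr}$ for which BlindSpar is unbiased and, for every $G$, has variance at most*
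$$e\kappa\Lambda\,\frac{\|G\|_1^2}{s}\qquad\text{and}\qquad128\,\kappa^2\Lambda\,\frac{n\|G\|_*^2}{s},$$
*respectively. Their average attains at most twice the smaller bound. Evaluating $\nabla\Phi_{\rm sp}$ takes $O(D\log D)$ operations. Evaluating $\nabla\Phi_{\rm lr}$ is one convex program over an $n\times n$ positive semidefinite matrix and a scalar.*

The decoder makes at most $s$ such evaluations in expectation, whatever the batch size. We now pass to convergence.

**Assumption 1.** The gradient of $f$ is $S$-Lipschitz, and $f(x_1)-\inf f\le\Delta$. Given the past, $\frac1M\sum_mG_t^m$ has mean $\nabla f(x_t)$ and variance at most $\sigma^2/(BM)$.

**Theorem 6.** *Let $v(G)$ be the bound of Theorem 4 or 5 for the decoder in use, and suppose that it applies to every $G_t^m$. Under Assumption 1 and with $\alpha\le1/S$, BlindSpar achieves*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\alpha T}+S\alpha\Big(\frac{\sigma^2}{BM}+\frac1{M^2T}\sum_{t,m}\mathbb E\,v(G_t^m)\Big).$$

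For example, suppose $\|G_t^m\|_1\le L$. The sparse decoder with a tuned step size gives the rate
$$O\left(\frac{S\Delta}T+\sqrt{\frac{S\Delta}{MT}\Big(\frac{\sigma^2}B+\frac{L^2\log^2D}{s}\Big)}\right),$$
however the large entries move between iterations.

### 3.3. Implementation Details

The messages need only short floating-point numbers. There is also a version with a hard budget, which allows biased compressors.

**Proposition 1.**

*(a) Suppose that each coordinate is rounded without bias, with relative error at most $D^{-1/2}$. This takes $\lceil\frac12\log_2D\rceil$ mantissa bits. If $\Phi$ is replaced by $\frac12\Phi+\frac14\|\cdot\|^2$, the estimate remains unbiased and (2) holds with an extra factor of 5.*

*(b) For every compressor, integer $s\ge1$ and $\eta\in(0,1)$, there is a sampler that never reads more than $s$ coordinates and whose output $\bar h$ satisfies*
$$\mathbb E\|\bar h-g\|^2\le\frac1{1-\eta}\Big(\|\mathbb EC(g)-g\|^2+\frac{9\,b(g)V_\infty(g)}{\eta s}\Big).$$
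*After the rotation, $\kappa^2V_2$ replaces $V_\infty$.*

Before rounding, a worker's message is linear in its gradient. Workers with a common seed can therefore average their messages by all-reduce and decode once. Our variance bounds then apply to the averaged gradient.

The saving concerns weight gradients. The forward pass and the propagation of errors between layers are unchanged.

## 4. Lower Bounds

We first show that (4) cannot be improved by more than a constant factor, for any mask and any decoder.

**Theorem 7.** *There are absolute constants $c,m_0>0$ with the following property. For all integers $s\ge1$ and $D\ge m_0s$, there are a finite set $\mathcal G\subset\mathbb R^D$ and a compressor with $C(g)=g$ on $\mathcal G$. Every sampler with budget $s$ that is unbiased on $\mathcal G$ satisfies, for some $g\in\mathcal G$,*
$$\mathbb E\|\hat g-g\|^2\ge c\,\ln\!\Big(\frac{eD}s\Big)\frac{b(g)V_\infty(g)}s.$$

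Theorem 3 has three other notable features: the sup norm, the nonlinear decoder and the occasional large mask. Each is necessary.

**Proposition 2.** *Let $D$ be a power of two. In each case below, the estimator is assumed unbiased on $\mathcal G$, and the lower bound holds for some $g\in\mathcal G$.*

*(a) The set $\mathcal G=\{\pm e_i\}$ has a lossless compressor with $bV_2=2+\log_2D$. Every sampler with budget $s$ has $\mathbb E\|\hat g\|^2\ge D/s$.*

*(b) The orthonormal Hadamard basis $\mathcal G$ has a lossless compressor with $bV_\infty=1+\log_2D$. Every estimate $\hat g=Qg$, with $Q$ independent of $g$ and $\mathbb E\operatorname{rank}Q\le s$, has $\mathbb E\|\hat g\|^2\ge D/s$.*

*(c) For every $m<D$, some $\mathcal G\subseteq\{\pm1\}^D$ has a lossless compressor with $b\le1+(m+1)\log_2D$ and $V_\infty=D$. Every sampler with budget $s$ and $|I|\le m$ almost surely has $\mathbb E\|\hat g\|^2\ge D^2/s$.*

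Take $s\le D/2$. By (a), $V_2$ cannot replace $V_\infty$ in Theorem 3 without a rotation. On the set in (b), Theorem 3 gives variance $O(\log^2D/s)$. JointSpar, with any $p$, and every other linear sketch have variance $\Omega(D/s)$ there. By (c), any sampler that satisfies (4) for all compressors, even up to polylogarithmic factors, must sometimes read $D/\mathrm{polylog}(D)$ coordinates.

## 5. Conclusion

Up to logarithmic factors, a worker does not need to see its whole gradient to obtain the second moment of any unbiased compressor. Uniformly sampled coordinates of a rotated gradient suffice, provided that they are decoded nonlinearly. For unrotated coordinates we determined the exact order of the loss.

Our results are theoretical, and we have not optimized the constants. We make no efficiency claim for the decoder of a general compressor. We also do not know whether the logarithms in (5) can be reduced, or whether choosing coordinates adaptively within one gradient removes the logarithm in (4).

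## A. Proof of Theorem 1

**Budget.** The worker computes at most $N$ coordinates. Since $D/s\ge1$ and $\ln(1+2\Lambda)\le\Lambda+1$,
$$\mathbb EN=\sum_{k=1}^D\frac\lambda{\lambda+k}\le\lambda\ln\Big(1+\frac{2\Lambda D}s\Big)\le\lambda\Big(\ln\frac Ds+\Lambda+1\Big)=2\lambda\Lambda=s.$$

**Summable errors.** For the analysis, run the recursion through $k=D$ regardless of $N$. Then $h_0,\dots,h_D$ are independent of $N$. Since $0$ minimizes $\Phi$, we have $h_0=\nabla\Phi(\theta_0)$.

Let $F(\theta)=\Phi(\theta)-\langle\theta,g\rangle$ and $r_k=(g-h_{k-1})_{i_k}$. For $1\le k\le D$, inequality (1) gives
$$F(\theta_k)\le F(\theta_{k-1})+r_k(h_{k-1}-g)_{i_k}+r_k^2/2=F(\theta_{k-1})-r_k^2/2.$$
Because $F(0)=0$ and $F\ge-\Phi^*(g)$, we get $\sum_kr_k^2\le2\Phi^*(g)$. The index $i_k$ is uniform and independent of $h_{k-1}$, so $\mathbb Er_k^2=\mathbb E\|g-h_{k-1}\|^2/D$. Therefore
$$\sum_{k=1}^D\mathbb E\|g-h_{k-1}\|^2\le2D\,\Phi^*(g).\tag{6}$$

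**Truncation.** Put $\xi_k=(1+k/\lambda)\mathbf 1\{N\ge k\}$. Then $\xi_0=1$, $\mathbb E\xi_k=1$ and $\mathbb E\xi_j\xi_k=1+\min(j,k)/\lambda$. The increments $\xi_k-\xi_{k-1}$ are thus centered and uncorrelated, each with variance $1/\lambda$.

Using $h_0=0$ and $h_D=g$, summation by parts gives
$$\hat g=\sum_{k=1}^D\xi_k(h_k-h_{k-1})=g+\sum_{k=1}^D(\xi_k-\xi_{k-1})(g-h_{k-1}).$$
It follows that $\mathbb E\hat g=g$ and
$$\mathbb E\|\hat g-g\|^2=\frac1\lambda\sum_{k=1}^D\mathbb E\|g-h_{k-1}\|^2.$$
Now apply (6) with $1/\lambda=2\Lambda/s$. ∎

## B. Proof of Theorem 2

Write $\Psi=18\Phi_C$ and $x=\langle\theta,a\rangle$. Note that $|x|\le\|\theta\|_1$.

**Convexity.** The function $(y,\tau)\mapsto\tau e^{y/\tau}$ is jointly convex and increasing in $y$. Hence $\tau\,\mathbb E_\rho e^{x^2/\tau}$ is jointly convex in $(\theta,\tau)$. Its infimum $\Psi$ over $\tau$ is convex, finite and nonnegative. Rescaling $\tau$ shows that $\Psi(c\theta)=c^2\Psi(\theta)$.

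**The optimal $\tau$.** Call $\theta$ *degenerate* if $x=0$ $\rho$-almost surely. In that case $\Psi(\theta)=0$.

Otherwise, the objective tends to infinity as $\tau\to0$ and as $\tau\to\infty$, so it has a minimizer $\tau$. With $u=x^2/\tau$, the first-order condition reads $\mathbb E_\rho ue^u=\mathbb E_\rho e^u$. Since $(2-u)e^u\le e$ for all $u$, and $e^u\ge1$,
$$\mathbb E_\rho ue^u=\mathbb E_\rho e^u=\mathbb E_\rho(2-u)e^u\le e,\qquad\tau\le\Psi(\theta).\tag{7}$$

**Smoothness.** We claim that, for every $\theta$ and $i$, the function $\delta\mapsto\Psi(\theta+\delta e_i)$ has a $C^2$ majorant $\varphi$ with $\varphi(0)=\Psi(\theta)$ and $\varphi''(0)<18$.

If $\theta$ is not degenerate, fix its optimal $\tau$ and take $\varphi(\delta)=\tau\,\mathbb E_\rho\exp((x+\delta a_i)^2/\tau)$. By $|a_i|\le1$ and (7),
$$\varphi''(0)=\mathbb E_\rho\,a_i^2(2+4u)e^u\le6e<18.$$
If $\theta$ is degenerate, the choice $\tau=\delta^2$ shows that $\varphi(\delta)=e\delta^2$ is such a majorant.

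Now let $q(\delta)=\Psi(\theta+\delta e_i)-9\delta^2$. This function is continuous. By the claim, at each point it is touched from above by a $C^2$ function whose second derivative is negative there.

Suppose that $q$ is not concave. Then $q$ minus one of its chords has an interior local minimum. The majorant at that point, minus the same chord, also has a local minimum there. This contradicts its negative second derivative. So $q$ is concave.

A convex function of one variable that becomes concave after subtracting a quadratic is differentiable. Thus all partial derivatives of $\Psi$ exist, and $\Psi$ is differentiable because it is convex. Concavity of $q$ gives
$$\Psi(\theta+\delta e_i)\le\Psi(\theta)+\delta\,\partial_i\Psi(\theta)+9\delta^2.$$
Dividing by 18 proves (1).

**The conjugate.** Run the compressor on $g$, and let $z=\langle\theta,a_\omega(w)\rangle$ for the message $w$ that it sends. By Cauchy–Schwarz,
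$$\langle\theta,\mathbb EC(g)\rangle=\mathbb E\big[\|C(g)\|_\infty z\big]\le\sqrt{V_\infty(g)/D}\,\sqrt{\mathbb Ez^2}.$$
If $\theta$ is degenerate, then $z=0$ almost surely, because $\rho$ gives positive weight to every message.

Otherwise, take the optimal $\tau$. Bounding the term of the chosen message by the sum over all messages, and using (7), we get
$$\mathbb E\big[2^{-|w|}e^{z^2/\tau}\big]\le\mathbb E_\omega\sum_{w'\in W_\omega}2^{-|w'|}e^{\langle\theta,a_\omega(w')\rangle^2/\tau}\le\mathbb E_\rho e^u\le e.$$
Jensen's inequality gives $\mathbb Ez^2\le\tau(1+\ln2\cdot\mathbb E|w|)\le\Psi(\theta)b(g)$. In both cases,
$$\langle\theta,\mathbb EC(g)\rangle\le\sqrt{\Phi_C(\theta)\cdot\frac{18\,b(g)V_\infty(g)}D}\le\Phi_C(\theta)+\frac{9\,b(g)V_\infty(g)}{2D}.$$
Taking the supremum over $\theta$ finishes the proof. ∎

## C. Proof of Theorem 4

We use a standard maximal inequality.

**Lemma 1.** *Consider at most $D$ random vectors, possibly dependent. Suppose each has the form $Y=\sum_j\varepsilon_jy_j$, with independent uniform signs $\varepsilon_j$ and $\sum_j\|y_j\|^2\le\nu$. Then $\mathbb E\max\|Y\|^2\le\kappa\nu$.*

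*Proof.* Assume $\nu>0$. Let $\gamma$ be a standard Gaussian vector. Let $\mu_k$ be the eigenvalues of $\sum_jy_jy_j^\top$, whose sum is at most $\nu$. Using $\cosh t\le e^{t^2/2}$,
$$\mathbb Ee^{\|Y\|^2/(4\nu)}=\mathbb Ee^{\langle\gamma,Y\rangle/\sqrt{2\nu}}\le\mathbb Ee^{\sum_j\langle\gamma,y_j\rangle^2/(4\nu)}=\prod_k\Big(1-\frac{\mu_k}{2\nu}\Big)^{-1/2}\le\sqrt2.$$
Summing over the vectors and applying Jensen's inequality gives $\mathbb E\max\|Y\|^2\le4\nu\ln(\sqrt2D)$. ∎

Let $\|F\|_{2,\infty}$ be the largest row norm of a fixed matrix $F$. The entries of $H_j$ have magnitude $n_j^{-1/2}$, so Lemma 1 gives
$$\mathbb E\|U_jF\|_{2,\infty}^2\le\kappa\|F\|^2/n_j.\tag{8}$$
Given $U_1$, each entry of $U_1FU_2^\top$ is a random signed sum with $\nu=\|U_1F\|_{2,\infty}^2/n_2$. Applying Lemma 1 again, and then (8), yields
$$D\,\mathbb E\|R(F)\|_\infty^2\le\kappa^2\|F\|^2.\tag{9}$$

Fix $R$ and consider the compressor $C_R=R\circ C\circ R^{-1}$. On input $R(G)$, it sends the same message that $C$ sends on $G$. The decoder uses the potential $\Phi_{C_R}$. By Theorem 3 and orthogonality, $\hat G$ is unbiased given $R$, with conditional variance at most
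$$\frac{18\Lambda\,b(G)}s\cdot D\,\mathbb E_C\|R(C(G))\|_\infty^2.$$
Since $C(G)$ is independent of $R$, averaging over $R$ and using (9) proves (5). The decoder again depends on $C$ only through its codebook, so the proof of Corollary 1 applies unchanged.

Finally, the fast transforms cost $O(Bn\log n)$, and each of the at most $N$ entries costs $O(B)$. ∎

## D. Proof of Theorem 5

**The sparse potential.** Regard $R$ as a $D\times D$ matrix. Its entries are $\pm D^{-1/2}$. Let $p=\kappa/2\ge2$, so that $D^{2/p}\le e$, and set
$$\Phi_{\rm sp}(\theta)=\frac{\|\sqrt D\,R^\top\theta\|_p^2}{2ep}.$$
For $p\ge2$, the function $\psi=\frac12\|\cdot\|_p^2$ satisfies
$$\psi(x+y)\le\psi(x)+\langle\nabla\psi(x),y\rangle+\tfrac{p-1}2\|y\|_p^2$$
(Ball et al., 1994; Gentile, 2003). Since $\|\sqrt DR^\top e_i\|_p^2=D^{2/p}\le e$, condition (1) holds.

Moreover, $\langle\theta,R(G)\rangle\le\|R^\top\theta\|_p\|G\|_1$. Hence $\Phi_{\rm sp}^*(R(G))\le ep\|G\|_1^2/(2D)$, and Theorem 1 gives the first bound. The gradient requires two fast transforms and an entrywise power.

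**The low-rank potential.** Let $\mathcal K$ be the cone of pairs $(Z,\tau)$, where $Z$ is an $n\times n$ positive semidefinite matrix with $Z_{ii}\le\tau$ for all $i$. Write $Z^{12}$ for its upper-right $n_1\times n_2$ block. Define
$$r(Z,\tau)=\tau^2\big(4n-\ln\det(I+Z/\tau)\big),\qquad\Phi_{\rm lr}(\theta)=\max_{\mathcal K}\big\{\langle\theta,Z^{12}\rangle-8r(Z,\tau)\big\},$$
with $r(0,0)=0$.

Hadamard's determinant inequality gives $0\le\ln\det(I+Z/\tau)\le n\ln2$. Thus $r$ is continuous and $3n\tau^2\le r\le4n\tau^2$. The maximum is therefore attained. The function $\Phi_{\rm lr}$ is convex, nonnegative and homogeneous of degree two.

Differentiate $r$ twice in a direction $(H,\delta)$ at a point with $\tau>0$. Put $W=\tau I+Z$ and $Q=\tau W^{-1/2}(\delta I+H)W^{-1/2}$. From $r=4n\tau^2+n\tau^2\ln\tau-\tau^2\ln\det W$, we obtain
$$r''=11n\delta^2-2\delta^2\ln\det(W/\tau)-4\delta\operatorname{tr}Q+\|Q\|^2\ge\tfrac12\|Q\|^2.$$
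The inequality uses $\ln\det(W/\tau)\le n$ and $4|\delta\operatorname{tr}Q|\le8n\delta^2+\frac12\|Q\|^2$. For $i\ne j$ we have $|H_{ij}|\le\tau^{-1}\sqrt{W_{ii}W_{jj}}\,\|Q\|\le2\|Q\|$. So $8r''\ge H_{ij}^2$.

The objective is therefore concave, and it is 1-strongly concave with respect to each entry of $Z^{12}$. Let $(Z,\tau)$ be a maximizer at $\theta$. If a feasible point changes the $(i,j)$ entry of $Z^{12}$ by $d$, its objective is at most $\Phi_{\rm lr}(\theta)-d^2/2$. Consequently,
$$\Phi_{\rm lr}(\theta+\delta e_{ij})\le\Phi_{\rm lr}(\theta)+\delta Z^{12}_{ij}+\sup_d(\delta d-d^2/2)=\Phi_{\rm lr}(\theta)+\delta Z^{12}_{ij}+\delta^2/2.$$
The block $Z^{12}$ is also a subgradient at $\theta$, so it is the gradient, and (1) holds.

Let $G\ne0$; the case $G=0$ is trivial. By the SVD, write $G=F_1F_2^\top$ with $\|F_1\|^2=\|F_2\|^2=\|G\|_*$. Rescale $U_1F_1$ and $U_2F_2$ by reciprocal factors so that their largest row norms agree. The Gram matrix $Z$ of all their rows has $Z^{12}=R(G)$, and it is feasible with
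$$\tau=\|U_1F_1\|_{2,\infty}\|U_2F_2\|_{2,\infty}.$$
Hence $\Phi_{\rm lr}^*(R(G))\le8r(Z,\tau)\le32n\tau^2$. By (8) and independence, $\mathbb E\tau^2\le\kappa^2\|G\|_*^2/D$. Theorem 1 gives the second bound.

**The average.** An average of two potentials is a potential, and it is at least half of each. By homogeneity, $(\Phi/2)^*=2\Phi^*$. ∎

## E. Proof of Theorem 6

Given the workers' gradients, the errors $\hat G_t^m-G_t^m$ are independent and centered. The averaged estimate therefore has conditional mean $\nabla f(x_t)$. Its mean squared error is at most
$$\zeta_t=\frac{\sigma^2}{BM}+\frac1{M^2}\sum_m\mathbb E\,v(G_t^m).$$
Smoothness and $\alpha\le1/S$ give
$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac\alpha2\mathbb E\|\nabla f(x_t)\|^2+\frac{S\alpha^2}2\zeta_t.$$
Sum over $t$ and divide by $\alpha T/2$. ∎

## F. Proof of Proposition 1

**(a)** For the analysis, round every coordinate in advance, independently of the mask. Call the result $g+z$. Then $\mathbb Ez=0$ and $\|z\|^2\le\|g\|_\infty^2$.

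By (1), $\Phi(\delta e_i)\le\delta^2/2$. This implies $\|g\|_\infty^2\le2\Phi^*(g)$. The modified function is a potential, and its conjugate at $g+z$ is at most $2\Phi^*(g)+\|z\|^2\le4\Phi^*(g)$.

Apply Theorem 1 conditionally on $z$. The estimate is unbiased, and its total variance is at most
$$\frac{16\Lambda D}{s}\Phi^*(g)+2\Phi^*(g)\le\frac{18\Lambda D}{s}\Phi^*(g).$$

**(b)** Let $\bar g=\mathbb EC(g)$ and $\beta=g-\bar g$. Run $s$ steps of the decoder with the damped update $\theta_k=\theta_{k-1}+\eta r_ke_{i_k}$. Here $r_k=(g-h_{k-1})_{i_k}$ and $h_k=\nabla\Phi_C(\theta_k)$.

For $F(\theta)=\Phi_C(\theta)-\langle\theta,\bar g\rangle$, inequality (1) gives
$$F(\theta_k)-F(\theta_{k-1})\le\eta r_k(\beta_{i_k}-r_k)+\frac{\eta^2r_k^2}2\le-\frac\eta2\big((1-\eta)r_k^2-\beta_{i_k}^2\big).$$
Summing and taking expectations,
$$(1-\eta)\sum_{k=0}^{s-1}\mathbb E\|g-h_k\|^2\le s\|\beta\|^2+\frac{2D}\eta\Phi_C^*(\bar g).$$
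Return $\bar h=\frac1s\sum_{k<s}h_k$. Convexity and Theorem 2 give the stated bound. The rotated version follows from (9), since $R$ preserves $\|\beta\|$. ∎

## G. Proof of Theorem 7

Let $m=\lfloor D/s\rfloor$, and let $T_m$ be the $m\times m$ lower-triangular matrix of ones. A vector in $\mathcal G$ consists of $s$ blocks, each a row of $T_m$, followed by $D-sm$ zeros. The compressor sends the $s$ row indices. Thus $b\le1+s\lceil\log_2m\rceil$ and $V_\infty=D$.

The inverse of $T_m$ is the first-difference matrix, whose singular values are $2\sin\frac{(2j-1)\pi}{4m+2}$ for $1\le j\le m$. Using $\sin t\le t$,
$$\|T_m\|_*\ge\sum_{j=1}^m\frac m{\pi j}\ge\frac{m\ln m}\pi.$$

Fix a sampler, and draw $g$ uniformly from $\mathcal G$. Let $I_l$ be the part of the mask in block $l$, and let $s_l=\mathbb E|I_l|$. Condition on the sampler's randomness and on all blocks other than $l$. Form the matrix $\hat T$ whose $j$-th row is block $l$ of the output when block $l$ of the input is row $j$ of $T_m$.

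The rows of $T_m$ have at most $|I_l|+1$ distinct restrictions to $I_l$. Hence $\operatorname{rank}\hat T\le|I_l|+1$, whatever the decoder is. Unbiasedness gives $\mathbb E\hat T=T_m$. Therefore
$$\|T_m\|_*\le\mathbb E\|\hat T\|_*\le\sqrt{(s_l+1)\,\mathbb E\|\hat T\|^2}.$$

Block $l$ of $\hat g$ has mean squared norm $\mathbb E\|\hat T\|^2/m$. Since $\sum_ls_l\le s$, Cauchy–Schwarz gives $\sum_l(s_l+1)^{-1}\ge s/2$. Summing over the blocks, and using $\|g\|^2\le sm$, we obtain
$$\mathbb E\|\hat g-g\|^2\ge sm\Big(\frac{\ln^2m}{2\pi^2}-1\Big).$$
We have $sm\ge D/2$, so this is $\Omega(D\ln^2m)$ once $m$ exceeds an absolute constant. On the other hand, $\Lambda bV_\infty/s=O(D\ln^2m)$. Some $g\in\mathcal G$ has variance at least the average, which proves the theorem. ∎

## H. Proof of Proposition 2

In each case the compressor sends the index of $g$ in $\mathcal G$.

**(a)** Some $i$ has $\mathbb P(i\in I)\le s/D$. Run the sampler on $e_i$ and $-e_i$ with the same randomness. The outputs $\hat g^+$ and $\hat g^-$ agree unless $i\in I$. Hence
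$$2=\mathbb E\big[(\hat g^+-\hat g^-)_i\,\mathbf 1\{i\in I\}\big]\le2\sqrt{\frac sD\,\max_\pm\mathbb E\|\hat g^\pm\|^2}.$$

**(b)** Unbiasedness on a basis means that $\mathbb EQ$ is the identity. So
$$D=\mathbb E\operatorname{tr}Q\le\mathbb E\big[\sqrt{\operatorname{rank}Q}\,\|Q\|\big]\le\sqrt{s\,\mathbb E\|Q\|^2}.$$
The average of $\mathbb E\|Qg\|^2$ over an orthonormal basis is $\mathbb E\|Q\|^2/D\ge D/s$.

**(c)** Identify the coordinates with the field of order $D$. Draw a uniformly random polynomial of degree at most $m$, and let $g_i=\pm1$ encode the first bit of its value at $i$. Any $m+1$ coordinates of $g$ are independent uniform signs. The support $\mathcal G$ has at most $D^{m+1}$ elements.

If $|I|\le m$, then each $g_i$ with $i\notin I$ has mean zero given everything the sampler sees. Therefore
$$D=\mathbb E\langle\hat g,g\rangle=\mathbb E\sum_{i\in I}\hat g_ig_i\le\sqrt{s\,\mathbb E\|\hat g\|^2}.$$
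Some $g\in\mathcal G$ has second moment at least the average, which is at least $D^2/s$. ∎
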